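\documentclass[12pt]{article}
\usepackage{amsthm}
\usepackage{amsmath, amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{titlesec}

\titleformat{\section}{\large\bfseries}{\thesection}{1em}{}
\titleformat{\subsection}{\normalsize\bfseries}{\thesubsection}{1em}{}

\title{\textbf{Tight Inapproximability of Joint Compression of Concatenated Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{hypothesis}{Hypothesis}

\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\mem}{\operatorname{mem}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}

\begin{document}

\maketitle

\begin{abstract}
Matrices that are concatenated and stored through one truncated singular value decomposition (SVD) share a left factor. For blocks of size $m\times n$, a good grouping can reduce the memory by a factor of order $m/n$ compared with compressing each block separately. How much of this gain can an efficient grouping rule guarantee? We show that the answer is essentially none. Assume that 3SAT on $N$ variables cannot be solved in time $2^{N^{1-\gamma}}$ for any $\gamma>0$. Then, for every $\varepsilon>0$, no polynomial-time algorithm distinguishes collections that grouping compresses losslessly by a factor $(m/n)^{1-\varepsilon}$ from collections that it cannot compress by more than $(m/n)^{\varepsilon}$, even with $99\%$ relative error. Separate compression, whose approximation ratio is $1+m/n$, is therefore optimal among efficient methods up to the $\varepsilon$ in the exponent. The reduction is deterministic, and the result holds already when the blocks are single columns of zeros and ones.
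\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_k\in\mathbb{R}^{m\times n}$. For $C\subseteq\{1,\dots,k\}$, the \emph{concatenated matrix} of the group $C$ is
\[
M_C=[\,A_i\,]_{i\in C}\in\mathbb{R}^{m\times n|C|}.
\]
Its rank-$r$ truncated SVD is a best rank-$r$ approximation \cite{EckartYoung1936} and can be stored in $r(m+n|C|)$ numbers. The $rm$ numbers of the left factor are paid once per group. Large groups therefore save memory, provided that their singular values decay quickly.

Shamrai \cite{Shamrai2025} studied this trade-off for blocks that are small perturbations of one matrix, and derived a rule for how many of them may be merged. The sequel \cite{Shamrai2026} asks which members of an arbitrary collection should be merged, and formulates the following optimization problem.

\paragraph{Problem statement.}
A \emph{scheme} is a partition $\Pi$ of $\{1,\dots,k\}$ together with a rank $r_C\ge0$ for each group $C\in\Pi$. Its memory is
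\[
\mem=\sum_{C\in\Pi}r_C\,(m+n|C|),
\]
and it has \emph{relative error at most $\theta$} if
\[
\sum_{C\in\Pi}\ \sum_{j>r_C}\sigma_j^2(M_C)\le\theta^2\sum_{i=1}^k\|A_i\|_F^2 .
\]
Let $\OPT_\theta$ be the least memory of such a scheme. The uncompressed data occupy $kmn$ numbers. \emph{How close to $\OPT_\theta$ can a polynomial-time algorithm come?}

The clustering algorithms of \cite{Shamrai2026}, and the partitioning method of \cite{Nuca2026}, control the error but do not compare their memory with the optimum. It is remarked in \cite{Shamrai2026} that exact optimization is NP-hard, and Katende \cite{Katende2026} proves strong NP-hardness of a related problem of partitioning linear maps into low-rank stacks. Such statements leave room for very good approximations.

The closest inapproximability results concern finding a \emph{single} group of low rank. Hardt and Moitra \cite{HardtMoitra2013} derive hardness of robust subspace recovery from the Small Set Expansion hypothesis, and Gao et al.\ \cite{Gao2025} extend it to a small gap in the dimension. The combinatorial analogue is Minimum $k$-Union, which asks for a given number of sets with the smallest union. Khot and Saket \cite{KhotSaket2016} exclude every constant ratio for it unless NP has subexponential algorithms. Chlamt\'a\v{c}, Dinitz and Makarychev \cite{CDM2017} obtain polynomial gaps from an average-case conjecture. For its graph case, Manurangsi \cite{Manurangsi2026} obtains the ratio $2^{(\log N)^{1-\varepsilon}}$ on $N$ vertices from the worst-case hypothesis that we also use, called Almost-ETH. For the compression problem more is needed. The gap must be almost linear in the number of rows, the good groups must cover the whole collection, and the lower bound must hold for approximate rank.

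\paragraph{Notation.}
The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Singular values are listed in nonincreasing order, $[j]=\{1,\dots,j\}$, and $\log$ is the binary logarithm. The degree of a polynomial is its total degree.

\vspace{0.5cm}

Under Almost-ETH, we prove the following for all fixed $0<\varepsilon<1/2$ and $0\le\theta<1$.
\begin{itemize}
\item \textbf{Compressibility cannot be estimated.}
No polynomial-time algorithm distinguishes
\[
\OPT_0\le\frac{kmn}{(m/n)^{1-\varepsilon}}
\qquad\text{from}\qquad
\OPT_\theta\ge\frac{kmn}{(m/n)^{\varepsilon}}
\]
(Theorem~\ref{t:main}). In the hard instances $k$ is at most quasi-polynomial in $m$.

\item \textbf{The optimal approximation ratio.}
Never concatenating gives the ratio $1+m/n$ (Proposition~\ref{p:upper}). The ratio $(m/n)^{1-\varepsilon}$ is unattainable, even for an algorithm that may make relative error $\theta$ and competes only with lossless schemes (Corollary~\ref{c:ratio}).

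\item \textbf{Even the existence of a saving is hard to detect.}
Vectors in general position in $\mathbb{R}^m$, for which no lossless scheme saves anything, cannot be efficiently distinguished from vectors that split into groups of average size at least $m^{1-\varepsilon}$ and rank at most $m^\varepsilon$ (Corollary~\ref{c:general}).
\end{itemize}

\section{Preliminaries}

We first state the hypothesis and the results that we import.

\begin{hypothesis}[Almost-ETH, \cite{Manurangsi2026}]
For no constant $\gamma>0$ is there a deterministic algorithm that decides 3SAT on $N$ variables in time $O(2^{N^{1-\gamma}})$.
\end{hypothesis}

This is weaker than the original Exponential Time Hypothesis. The recently reported refutation of the latter runs in time $2^{N^{1-o(1)}}$ and does not affect it; see \cite[Section~2.1]{Manurangsi2026}. The sparsification lemma and Dinur's PCP theorem give a gap version, recorded in \cite[Section~2.2]{Manurangsi2026}.

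\begin{theorem}[\cite{Dinur2007,IPZ2001}]\label{t:pcp}
There are constants $\delta_0>0$ and $B_0$ with the following property. Consider 3-CNF formulas with $\nu$ clauses in which each variable occurs in at most $B_0$ clauses. Call such a formula \emph{far} if every assignment violates at least $\delta_0\nu$ clauses. Under Almost-ETH, for no $\gamma>0$ can satisfiable formulas be distinguished from far ones in time $2^{O(\nu^{1-\gamma})}$.
\end{theorem}

The number of rows will be reduced with the expanders of Guruswami, Umans and Vadhan.

\begin{theorem}[{\cite[Theorem 3.3]{GUV2009}}]\label{t:guv}
Let $q$ and $h_0\le q$ be powers of two, and let $L,l$ be positive integers. There is a map $\Gamma:\F_q^L\times\F_q\to\F_q^l$, computable in time polynomial in $L,l,\log q$, such that every $X\subseteq\F_q^L$ with $|X|\le h_0^l$ satisfies
\[
\bigl|\{(y,\Gamma(x,y)):x\in X,\ y\in\F_q\}\bigr|\ge(q-Lh_0l)\,|X|.
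\]
\end{theorem}

We also use the Schwartz--Zippel lemma: a nonzero polynomial of degree $\Delta$, with coefficients in any extension of $\F_p$, vanishes on at most a fraction $\Delta/p$ of $\F_p^j$.

The next proposition describes what can be achieved without searching for a partition.

\begin{proposition}\label{p:upper}
Among schemes of relative error at most $\theta$, the best one with singleton groups has memory at most $(1+m/n)\OPT_\theta$. The best one with a single group has memory at most $(1+kn/m)\OPT_\theta$.
\end{proposition}

\begin{proof}
Start from an optimal scheme. Compressing every block of $C$ separately at rank $r_C$ does not increase the error, and it costs
\[
r_C|C|(m+n)\le(1+m/n)\,r_C(m+n|C|).
\]
Compressing all blocks together at rank $r=\sum_Cr_C$ does not increase the error either. It costs $r(m+kn)$, whereas $\OPT_\theta\ge rm$.
\end{proof}

The best singleton scheme is found by sorting the singular values of all blocks and keeping the largest until the error budget is met, since each costs $m+n$ numbers.

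Finally, we need an integer form of the rank extractor of Gabizon and Raz \cite{GabizonRaz2008}.

\begin{proposition}\label{p:rank}
Let $R\le u$, $\xi=u^{2u}+2$ and $T=(\xi^{ij})_{i\in[R],\,j\in[u]}$. If $X\in\{0,1\}^{u\times r}$ has rank $r\le R$, then $TX$ has rank $r$.
\end{proposition}

\begin{proof}
Put $g_l(\xi)=\sum_jX_{jl}\xi^j$ and regard $\xi$ as a variable. The first $r$ rows of $TX$ have determinant $\det(g_l(\xi^i))_{i,l\in[r]}$. Invertible column operations make the degrees of the $g_l$ distinct. By the rearrangement inequality, exactly one term of the determinant then has the highest degree. Hence the original determinant is a nonzero polynomial. Its coefficients are integers of modulus at most $r!\,u^r\le u^{2u}$, so $u^{2u}+2$ is not a root.
\end{proof}

\section{The Gap Construction}
\label{sec:gap}

In this section we turn a formula into a matrix of zeros and ones. An assignment is encoded by a low-degree polynomial. A column records restrictions of such polynomials to neighborhoods of hyperplanes, and a row records their values on translates of a fixed window. Columns that come from the same polynomials occupy few rows. The difficulty is the converse, because columns that come from unrelated polynomials might also share rows. Lemma~\ref{l:prop} excludes this. It depends on the shape of the window, which is a union of long segments in every direction that we use.

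Several ingredients are borrowed. Comparing polynomials on intersecting planes goes back to Raz and Safra \cite{RazSafra1997}. Windows of shifted values appear in \cite{TZS2006,GuruswamiRudra2008}, and interpolating a relation among them follows \cite{GuruswamiRudra2008,GUV2009}. Using a zero-knowledge encoding to pass from one good set to a cover by good sets is due to Feige and Kilian \cite{FeigeKilian1998}. Our encoding uses additive shares in the manner of \cite{ISW2003}.

Fix $0<\delta<1/2$ and put
\[
s=\lceil400/\delta\rceil,\qquad t=3s+1,\qquad h=t^3+2 .
\]
Let $\Phi$ be a formula as in Theorem~\ref{t:pcp}. By repeating literals, we assume that each clause has exactly three. Implied constants may depend on $\delta$, and $\nu$ is sufficiently large. Set
\begin{gather*}
b=\lceil\nu^{1/(20s)}\rceil,\qquad e=b^2,\qquad W=b^{12},\\
d_0=st^3b^{20},\qquad d=d_0+W,\qquad R=b^{(s-2)b}.
\end{gather*}
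Thus $\nu\le b^{20s}\le2\nu$. Let $p\in[b^{50},2b^{50}]$ be a prime, and write $\F=\F_p$.

\paragraph{Sharing the assignment.}
For each variable $\zeta$ introduce bits $\zeta^{(1)},\dots,\zeta^{(t)}\in\F_2$, its \emph{shares}. Their sum represents $\zeta$. The shares of $\neg\zeta$ are obtained by adding $1$ to the first share.

Each clause $c=L_1\vee L_2\vee L_3$ has $t^3$ \emph{parties} $(c,\mathbf i)$, where $\mathbf i=(i_1,i_2,i_3)\in[t]^3$. It also has a bit $\eta_{c,\{\mathbf i,\mathbf j\}}$ for each unordered pair of its parties. The party $(c,\mathbf i)$ has the equation
\begin{equation}\label{eq:party}
\sum_{\mathbf j\ne\mathbf i}\eta_{c,\{\mathbf i,\mathbf j\}}
=(\neg L_1)^{(i_1)}(\neg L_2)^{(i_2)}(\neg L_3)^{(i_3)}
\end{equation}
over $\F_2$, and it \emph{holds} the bits that occur in this equation.

A \emph{solution on} a set $U$ of parties is an assignment to the bits held by members of $U$ that satisfies their equations. It gives each member a \emph{state}: the list of its three shares and $t^3-1$ bits $\eta$, regarded as an element of $\{0,1\}^h\subset\F^h$. The set $U$ is \emph{sparse} if, for each variable, at most $s$ members of $U$ belong to clauses containing that variable. A \emph{link} is a pair of distinct parties whose clauses, possibly equal, have a common variable. Each party lies in at least one link and in $O(1)$ links, so there are $\Theta(\nu)$ links.

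\begin{lemma}\label{l:share}
\begin{enumerate}
\item[(a)] In a solution on all the parties of a clause, the sums of the shares satisfy the clause.
\item[(b)] Every sparse set has a solution.
\item[(c)] If $\Phi$ is satisfiable, there is a random solution on all parties whose restriction to each sparse set $U$ is uniform among the solutions on $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Summing \eqref{eq:party} over $\mathbf i$ gives $0=(\neg L_1)(\neg L_2)(\neg L_3)$, which proves (a).

If $U$ is sparse, every clause has a party outside $U$. Each member of $U$ therefore holds a bit $\eta$ that no other member holds, and this bit can be chosen to satisfy its equation. This proves (b).

For (c), fix a satisfying assignment, and choose uniformly among the solutions on all parties whose shares sum to it. It suffices to show that all solutions on $U$ have the same positive number of such extensions. Members of $U$ hold at most $3s<t$ shares of each variable, so the remaining shares can be chosen in a fixed positive number of ways. For each clause, the remaining bits $\eta$ are the edges of the complete graph on its parties outside $U$. The remaining equations prescribe the sum of the incident edges at each vertex. The prescribed values add up to zero, because the clause is satisfied and the equations in $U$ hold. On a connected graph such a system is solvable, and its number of solutions does not depend on the prescribed values.
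\end{proof}

\paragraph{Hyperplanes and the window.}
Let $\HH$ be the family of the $b^{s-1}$ hyperplanes
\[
\{x\in\F^s:a\cdot x=0\},\qquad a\in\{1\}\times[b]^{s-1}.
\]
Let $D$ consist of the nonzero integer vectors with at most three nonzero entries, each of modulus at most $b^2$. We regard $D$ as a subset of $\F^s$, and note that $|D|=O(b^6)$. The \emph{window} is
\[
G=\Bigl\{\sum_{v\in D}j_vv:\ j_v\in\{0,\dots,e\}\Bigr\}\subseteq\F^s .
\]
Define $G_v$ in the same way with the summand for $v$ omitted. Then $0\in G$, and
\begin{equation}\label{eq:window}
G=\bigcup_{j=0}^e(jv+G_v)\qquad\text{for every }v\in D.
\end{equation}
We call $H+G$ the \emph{slab} of $H\in\HH$.

\begin{lemma}\label{l:geom}
Every slab $H+G$ is a union of at most $W$ translates of $H$. For all $H,H'\in\HH$, possibly equal, $H\cap H'$ has a basis contained in $D$.
\end{lemma}

\begin{proof}
Let $a,a'$ be the normals of $H,H'$. The integers $\sum_vj_v\,a\cdot v$ have modulus at most $3b^3e|D|=O(b^{11})$, which gives the first claim.

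If $a=a'$, the vectors $\mathbf e_i-a_i\mathbf e_1$, $i\ge2$, form the required basis. Otherwise choose $j$ with $a_j\ne a'_j$. For each $i\notin\{1,j\}$, place the cross product of $(1,a_j,a_i)$ and $(1,a'_j,a'_i)$ in the coordinates $1,j,i$. This vector belongs to $D\cap H\cap H'$, and its $i$-th coordinate $a_j'-a_j$ is nonzero in $\F$. These $s-2$ vectors are therefore independent.
\end{proof}

\begin{lemma}\label{l:place}
In time polynomial in $\nu$, one can assign a point $x_P\in\F^s$ to each party $P$, and declare all but at most $\nu/b$ parties \emph{retained}, so that the following hold.
\begin{enumerate}
\item[(a)] Polynomials of degree at most $d_0$ take arbitrary prescribed values at the points of the retained parties.
\item[(b)] The parties whose points lie in any one slab form a sparse set.
\item[(c)] For $H,H'\in\HH$, let $\pi(H,H')$ be the fraction of links with both points in $H\cap H'$. Let $\pi_0(H,H')$ be $p^{-2}$ if $H=H'$, and $p^{-4}$ otherwise. Then $|\pi/\pi_0-1|\le1/b$.
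\end{enumerate}
\end{lemma}

\begin{proof}
First choose the points one at a time, independently and uniformly. Retain a party if evaluation at its point, as a functional on polynomials of degree at most $d_0$, is independent of the evaluations already retained. This ensures (a). Since
\[
\binom{d_0+s}{s}\ge(d_0/s)^s\ge t^3\nu,
\]
at each step some nonzero polynomial of degree at most $d_0$ vanishes at all earlier points. A party is therefore discarded with conditional probability at most $d_0/p$.

Let $X_1$ be $b/\nu$ times the number of discarded parties. Let $X_2$ count the triples consisting of a variable, a slab, and a set of $s+1$ parties of clauses containing that variable whose points all lie in that slab. Let $X_3=b^2\sum_{H,H'}(\pi/\pi_0-1)^2$. Each link meets $O(1)$ others, so $\mathbb E(\pi/\pi_0-1)^2=O(p^4/\nu)$. Consequently
\begin{align*}
\mathbb EX_1&=O(bd_0/p)=O(b^{-29}),\\
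\mathbb EX_2&=O\bigl(\nu b^{s}(W/p)^{s+1}\bigr)=O(b^{-17s}),\\
\mathbb EX_3&=O(b^{2s}p^4/\nu)=O(b^{200-18s}).
\end{align*}
Any outcome with $X_1+X_2+X_3<1$ has all the required properties.

Such an outcome is found by the method of conditional expectations. The variables $X_2$ and $X_3$ expand into polynomially many terms, each depending on $O(1)$ points, and each point has $p^s=\nu^{O(1)}$ possible values. In $X_1$ we use the number of parties discarded so far plus $d_0/p$ for each party not yet placed. This estimate does not increase in expectation.
\end{proof}

\begin{definition}[View]
A \emph{view on} $H\in\HH$ is a pair $\alpha=(H,f)$ with two properties. First, $f:H+G\to\F^h$ is the restriction of a polynomial map $\F^s\to\F^h$ of degree at most $d$. Second, the values $f(x_P)$ at the retained parties in the slab are the states of a solution on these parties. For $x\in H$ we write
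\[
\omega_\alpha(x)=\bigl(f(x+g)\bigr)_{g\in G}.
\]
\end{definition}

Let $K_H$ denote the number of views on $H$.

\begin{lemma}\label{l:views}
\begin{enumerate}
\item[(a)] We have $1\le K_H\le2^{\nu/b^7}$, and all views can be listed in time $2^{O(\nu/b^7)}$.
\item[(b)] If $\Phi$ is satisfiable, there is a random map $f:\F^s\to\F^h$ whose restriction to each slab $H+G$ is a uniformly distributed view on $H$.
\item[(c)] If $\Phi$ is far, there are no $p^3$ views on distinct hyperplanes such that every two agree on the intersection of their hyperplanes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Views exist by Lemmas~\ref{l:share}(b) and~\ref{l:place}(a),(b). By Lemma~\ref{l:geom}, the restrictions to a slab of the maps of degree at most $d$ form an $\F$-space of dimension at most $hW(d+1)^{s-1}=O(\nu/b^8)$. Since $\log p=O(\log b)$, this space has at most $2^{\nu/b^7}$ elements. They can be enumerated and tested.

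(b) Take the random solution of Lemma~\ref{l:share}(c). Choose $f$ uniformly among the maps of degree at most $d$ for which $f(x_P)$ is the state of $P$ for every retained $P$. By Lemma~\ref{l:place}(a), the number of such maps is positive and independent of the states.

Fix a slab. The product of the equations of its translates has degree at most $W$ and vanishes exactly on the slab. Adding multiples of this product by maps of degree at most $d_0$ changes the values at the retained points outside the slab arbitrarily, and it leaves the slab unchanged. By linearity, the number of maps that extend a given view and have given values at those outside points depends on neither. The probability of a view is thus a fixed multiple of the probability of the states that it contains. The latter is the same for all views on $H$, by Lemmas~\ref{l:share}(c) and~\ref{l:place}(b).

(c) Suppose that such views exist. Let $Y$ count their hyperplanes that contain both points of a uniformly random link. Lemma~\ref{l:place}(c) gives
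\[
\mathbb EY\ge(1-1/b)p,\qquad \mathbb EY^2\le(1+1/b)(p+p^2).
\]
Hence $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2\ge1-O(1/b)$. Call a link \emph{verified} if $Y>0$ and both its parties are retained. Call a clause \emph{clean} if all links at its parties are verified. All but $O(\nu/b)$ clauses are clean.

Since the views agree on intersections, they give a well-defined state to each retained party on the union of their hyperplanes. Two parties of clean clauses that hold a common bit form a verified link. They occur together in one view, and so they agree on that bit. We obtain a solution on all parties of clean clauses. By Lemma~\ref{l:share}(a), some assignment violates only $O(\nu/b)$ clauses, and $\Phi$ is not far.
\end{proof}

\paragraph{Propagation of agreement.}
The next lemma is the central step. Within any family of at most $R$ views, agreement on one typical window forces agreement along the whole intersection of the hyperplanes.

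\begin{lemma}\label{l:prop}
Let $S$ be a set of at most $R$ views. For each $\alpha=(H,f)\in S$, all but a fraction $O(b^{-2})$ of the points of $H$ can be declared \emph{regular for $\alpha$} so that the following holds. If $\alpha=(H,f)$ and $\beta=(H',f')$ belong to $S$, a point $x\in H\cap H'$ is regular for both, and $\omega_\alpha(x)=\omega_\beta(x)$, then
\[
f=f'\quad\text{on }(H\cap H')+G.
\]
\end{lemma}

\begin{proof}
Let $\mathbb K$ be the extension of $\F$ of degree $h|G|$. For each $v\in D$, fix an $\F$-linear embedding of $(\F^h)^{G_v}$ into $\mathbb K$. For $\alpha=(H,f)\in S$, $v\in D\cap H$ and $x\in H$, put
\begin{align*}
\phi_{\alpha,v}(x)&=\bigl(f(x+g)\bigr)_{g\in G_v}\in\mathbb K,\\
\tau_{\alpha,v}(x)&=\bigl(\phi_{\alpha,v}(x),\phi_{\alpha,v}(x+v),\dots,\phi_{\alpha,v}(x+ev)\bigr)\in\mathbb K^{e+1}.
\end{align*}
The function $\phi_{\alpha,v}$ is a polynomial on $H$ of degree at most $d$ with coefficients in $\mathbb K$. By \eqref{eq:window}, $\tau_{\alpha,v}(x)$ and $\omega_\alpha(x)$ determine each other, by a rule that does not depend on $\alpha$ or $x$.

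\emph{Step 1: a recurrence in each direction.}
Fix $v$. As $\alpha$ and $x$ vary, $\tau_{\alpha,v}(x)$ takes at most $Rp^{s-1}=2^{O(b\log b)}<2^{e+1}$ values. Hence some nonzero multilinear polynomial $Q_0\in\mathbb K[Y_0,\dots,Y_e]$ vanishes at all of them. As long as $Q_i$ is not constant, write
\begin{equation}\label{eq:chain}
Q_i=Y_{l_i}Q_{i+1}+T_i,
\end{equation}
where $Y_{l_i}$ is the variable of largest index in $Q_i$, and $Q_{i+1}\ne0$ and $T_i$ involve only variables of smaller index. This chain depends only on $S$ and $v$, and it ends with a nonzero constant.

Let $i(\alpha,v)\ge1$ be the least $i$ such that $Q_i(\tau_{\alpha,v}(x))\ne0$ for some $x\in H$. Put $\Psi_{\alpha,v}=Q_{i(\alpha,v)}\circ\tau_{\alpha,v}$, and define
\[
B_\alpha(x)=\prod_{v\in D\cap H}\ \prod_{j=0}^d\Psi_{\alpha,v}(x+jv).
\]
This is a product of nonzero polynomials on $H$, so it is nonzero. Its degree is at most
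\[
\Delta=|D|(d+1)(e+1)d=O(b^{48}).
\]
Declare $x$ regular for $\alpha$ if $B_\alpha(x)\ne0$. The other points form a fraction at most $\Delta/p=O(b^{-2})$ of $H$.

\emph{Step 2: agreement along a line.}
Let $\alpha,\beta,x$ be as in the statement, and let $v\in D\cap H\cap H'$. By regularity, $i(\alpha,v)$ is the least $i$ with $Q_i(\tau_{\alpha,v}(x))\ne0$ at this particular $x$, and the same holds for $\beta$. Since $\tau_{\alpha,v}(x)=\tau_{\beta,v}(x)$, the two indices have a common value $i$. Put $l=l_{i-1}$.

We claim that $\phi_{\alpha,v}(x+jv)=\phi_{\beta,v}(x+jv)$ for $0\le j\le d$. For $j\le e$ this is the hypothesis. Let $e<j\le d$, assume the claim for smaller indices, and put $y=x+(j-l)v$. The function $Q_{i-1}\circ\tau_{\alpha,v}$ vanishes on $H$, so \eqref{eq:chain} gives
\[
\phi_{\alpha,v}(x+jv)\,Q_i(\tau_{\alpha,v}(y))=-T_{i-1}(\tau_{\alpha,v}(y)),
\]
and likewise for $\beta$. Here $Q_i$ and $T_{i-1}$ involve only the values at $x+j'v$ with $j-l\le j'<j$, which are the same for $\alpha$ and $\beta$. Moreover, $Q_i(\tau_{\alpha,v}(y))$ is a factor of $B_\alpha(x)$ and is therefore nonzero. The claim follows by division.

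Two polynomials of degree at most $d$ that agree at $d+1$ points of a line agree on the line. Hence $\omega_\alpha=\omega_\beta$ on $x+\F v$.

\emph{Step 3: agreement on the intersection.}
By Lemma~\ref{l:geom}, $H\cap H'$ has a basis $v_1,v_2,\dots$ in $D$. Put $V_j=x+\operatorname{span}(v_1,\dots,v_j)$. We show by induction that $\omega_\alpha=\omega_\beta$ on $V_j$, the case $j=0$ being the hypothesis.

The polynomial $B_\alpha B_\beta$ is nonzero at $x\in V_j$. Thus a fraction at least $1-2\Delta/p>1/2$ of the points of $V_j$ are regular for both views. Applying Step 2 at each of them, in the direction $v_{j+1}$, shows that $\omega_\alpha=\omega_\beta$ on more than half of $V_{j+1}$. Each coordinate of $\omega_\alpha-\omega_\beta$ has degree at most $d<p/2$, so it vanishes on all of $V_{j+1}$. In the end $\omega_\alpha=\omega_\beta$ on $H\cap H'$, which is the assertion.
\end{proof}

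\paragraph{The matrix.}
We now take $b$-tuples of views to amplify the gap. All $b$ views are read at points with the same last $s-1$ coordinates. This keeps the number of rows used by a good group small.

\begin{lemma}\label{l:matrix}
Let $\gamma=1/(20s)$. In deterministic time $2^{O(\nu^{1-\gamma})}$ one can construct a matrix $Z\in\{0,1\}^{u\times k}$ with the same number $w\ge1$ of ones in every column, such that $u^{1-\delta}\le R\le u$, $\log k\le(\log u)^{1/\gamma}$, and the following hold.
\begin{enumerate}
\item[(a)] If $\Phi$ is satisfiable, the columns can be partitioned into at most $k/u^{1-\delta}$ groups, each supported on at most $u^\delta$ rows.
\item[(b)] If $\Phi$ is far, then in any set of at most $R$ columns one can delete a fraction at most $\delta$ of the ones so that the remaining ones lie in distinct rows.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Columns.}
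For $\mathbf H=(H_1,\dots,H_b)\in\HH^b$ put $K_{\mathbf H}=\prod_iK_{H_i}$. By Lemma~\ref{l:views}(a), $\lfloor\log K_{\mathbf H}\rfloor$ takes at most $\nu$ values. Since $b^{(s-1)b}/\nu\ge R$, there are an integer $K\ge1$ and a set $\mathcal T\subseteq\HH^b$ of exactly $R$ tuples with $K\le K_{\mathbf H}<2K$. The columns of $Z$ are indexed by all tuples $\ba=(\alpha_1,\dots,\alpha_b)$ of views whose tuple of hyperplanes belongs to $\mathcal T$. Thus
\[
RK\le k<2RK,\qquad \log k=O(\nu/b^6).
\]

For $z\in\F^{s-1}$, let $x_H(z)$ be the unique point of $H$ whose last $s-1$ coordinates are $z$. The \emph{label} of $\ba$ at $z$ is
\[
\lambda(\ba,z)=\Bigl(x_{H_i}(z),\ \omega_{\alpha_i}\bigl(x_{H_i}(z)\bigr)\Bigr)_{i\in[b]}.
\]
We encode labels as binary strings of a common length $L=b^{O(1)}$.

\emph{Rows.}
Put $h_0=2^b$ and $l=\lceil(s-2)\log b\rceil$, so that $R\le h_0^l\le2^bR$. Let $q$ be the least power of two with $q\ge bLh_0l$, and take $\Gamma$ from Theorem~\ref{t:guv}. Let $q'$ be the least power of two with $q'\ge b\nu p^{3b}$. As $k\le2^\nu$, we can give the columns distinct polynomials $g_{\ba}$ over $\F_{q'}$ of degree less than $\nu$.

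The rows are indexed by $\F^{s-1}\times\F_q\times\F_q^l\times\F_{q'}\times\F_{q'}$. Column $\ba$ has its ones in the rows
\[
\bigl(z,\ y,\ \Gamma(\lambda(\ba,z),y),\ y',\ g_{\ba}(y')\bigr),
\qquad z\in\F^{s-1},\ y\in\F_q,\ y'\in\F_{q'}.
\]
Hence $w=p^{s-1}qq'$ and $u=p^{s-1}q^{l+1}(q')^2\ge R$. In terms of $\Lambda=b^b$, we have $R=\Lambda^{s-2}$ and
\[
p^{s-1}q=\Lambda^{o(1)},\quad q^l=R\Lambda^{o(1)},\quad
p^b=\Lambda^{50+o(1)},\quad q'=\Lambda^{150+o(1)}.
\]
It follows that
\begin{equation}\label{eq:sizes}
u=R\Lambda^{300+o(1)},\qquad u^\delta\ge\Lambda^{s\delta}\ge\Lambda^{400}.
\end{equation}
In particular $R\ge u^{1-\delta}$, and $\log k\le\nu\le b^{20s}\le(\log u)^{1/\gamma}$. The construction takes time $2^{O(\nu/b^6)}$, which is within the stated bound.

\emph{Proof of (a).}
Draw independent maps $f_1,\dots,f_b$ from Lemma~\ref{l:views}(b). For each $\mathbf H\in\mathcal T$, restricting $f_i$ to $H_i+G$ for $i\in[b]$ gives a column. Call the resulting set of $R$ columns a \emph{bundle}. Within a bundle, the label at $z$ is determined by the first coordinates of the $b$ points $x_{H_i}(z)$, so it takes at most $p^b$ values. The number of rows that support a bundle is therefore at most
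\[
p^{s-1}q\,p^b(q')^2=\Lambda^{350+o(1)}\le u^\delta.
\]

A given column lies in the random bundle with probability $1/K_{\mathbf H}>1/(2K)$. Hence $\lceil2K\ln R\rceil$ independent bundles leave at most $k/R<2K$ columns uncovered on average. Fix bundles that achieve this. Assign each covered column to one bundle containing it, and make each uncovered column a group by itself. By \eqref{eq:sizes}, the number of groups is
\[
O(K\ln R)=O\bigl((k/R)\ln R\bigr)\le k/u^{1-\delta}.
\]

\emph{Proof of (b).}
Let $S$ be a set of at most $R$ columns. Its ones are indexed by the quadruples $(\ba,z,y,y')$ with $\ba\in S$. For each $i\in[b]$, apply Lemma~\ref{l:prop} to $S_i=\{\alpha_i:\ba\in S\}$. We delete ones in three rounds.

First, call $\ba$ \emph{regular at $z$} if, for every $i$, the point $x_{H_i}(z)$ is regular for $\alpha_i$ as a member of $S_i$. Delete $(\ba,z,y,y')$ if $\ba$ is not regular at $z$. This removes a fraction $b\cdot O(b^{-2})=O(1/b)$ of the ones.

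Consider the views in $S_i$ for which a given point $x$ is regular and $\omega(x)$ has a given value. By Lemma~\ref{l:prop}, two of them on the same hyperplane are equal, and any two agree on the intersection of their hyperplanes. By Lemma~\ref{l:views}(c), there are fewer than $p^3$ of them. Consequently,
\begin{equation}\label{eq:mult}
\text{at most $p^{3b}$ columns of $S$ that are regular at $z$ have any given label at $z$.}
\end{equation}

Second, fix $z$. List the distinct labels $\lambda_1,\lambda_2,\dots$ of the columns regular at $z$ so that their multiplicities satisfy $\mu_1\ge\mu_2\ge\cdots$. There are at most $R\le h_0^l$ of them. Let $c_j$ be the number of $y$ such that $\Gamma(\lambda_j,y)=\Gamma(\lambda_i,y)$ for some $i<j$, and delete the ones with label $\lambda_j$ and such a $y$. Theorem~\ref{t:guv}, applied to $\{\lambda_1,\dots,\lambda_j\}$, gives $c_1+\dots+c_j\le jq/b$ for every $j$. Summation by parts yields
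\[
\sum_j\mu_jc_j\le\frac qb\sum_j\mu_j .
\]
This round therefore removes a fraction at most $1/b$ of the ones. After it, ones in the same row have the same label.

Third, delete a remaining $(\ba,z,y,y')$ if $g_{\ba}(y')=g_{\bb}(y')$ for some other $\bb\in S$ that is regular at $z$ and has the same label there. By \eqref{eq:mult}, this removes a fraction at most $\nu p^{3b}/q'\le1/b$.

The remaining ones lie in distinct rows, and the total fraction deleted is $O(1/b)\le\delta$.
\end{proof}

\section{Main Result}
\label{sec:main}

\begin{theorem}[Hardness of Estimating Compressibility]\label{t:main}
Assume Almost-ETH. Fix $0<\varepsilon<1/2$ and $0\le\theta<1$. No polynomial-time algorithm, given $A_1,\dots,A_k\in\{0,1\}^{m\times n}$, distinguishes the following cases:
\begin{itemize}
\item $\OPT_0\le kmn\,(m/n)^{-1+\varepsilon}$;
\item $\OPT_\theta\ge kmn\,(m/n)^{-\varepsilon}$.
\end{itemize}
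This holds for $n=1$, and more generally for $n=(m/n)^\kappa$ with any fixed integer $\kappa\ge0$. One may also require $\log k\le(\log m)^{C_0}$, where $C_0$ depends only on $\varepsilon$ and $\theta$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{l:matrix} with $\delta=\min\{\varepsilon/3,(1-\theta^2)/4\}$. Put $n=u^\kappa$, $m=un$ and $A_i=Z_i\otimes I_n$, where $Z_i$ is the $i$-th column of $Z$. Then $m/n=u$, which tends to infinity with $\nu$, and $\sum_i\|A_i\|_F^2=kwn$. The instance is produced in time $2^{O(\nu^{1-\gamma})}$. By Theorem~\ref{t:pcp}, it suffices to show that satisfiable formulas give the first case and far formulas give the second.

\paragraph{Satisfiable formulas.}
Use the partition of Lemma~\ref{l:matrix}(a). Every $M_C$ has rank at most $u^\delta n$, so
\[
\OPT_0\le u^\delta n\Bigl(\frac{km}{u^{1-\delta}}+kn\Bigr)
\le2kmn\,u^{2\delta-1}\le kmn\,u^{\varepsilon-1}.
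\]

\paragraph{Far formulas.}
Take any scheme of relative error at most $\theta$. Split each group $C$ into $\lceil|C|/R\rceil$ parts of size at most $R$, and apply Lemma~\ref{l:matrix}(b) to each part. This gives $M_C=N_C+E_C$, where $E_C$ consists of the deleted entries, and
\[
\sum_C\|E_C\|_F^2\le\delta kwn.
\]
Within one part, the columns of $N_C$ are orthogonal and have squared norm at most $w$. Since $N_CN_C^T$ is the sum of the corresponding products over the parts,
\[
\|N_C\|_2^2\le w\Bigl(1+\frac{|C|}{R}\Bigr)
\le wu^\delta\Bigl(1+\frac{|C|}{u}\Bigr)
=\frac{wu^\delta}{m}\,(m+n|C|).
\]

Let $P_C$ be the orthogonal projection onto the leading $r_C$ left singular vectors of $M_C$. Then $\|P_CN_C\|_F^2\le r_C\|N_C\|_2^2$. The error constraint and the triangle inequality give
\[
\sqrt{(1-\theta^2)kwn}
\le\Bigl(\sum_C\|P_CM_C\|_F^2\Bigr)^{1/2}
\le\sqrt{\frac{wu^\delta}{m}\mem}+\sqrt{\delta kwn}.
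\]
The last term is at most half of the left-hand side. Therefore
\[
\mem\ge\frac{1-\theta^2}{4}\,kmn\,u^{-\delta}\ge kmn\,u^{-\varepsilon}.\qedhere
\]
\end{proof}

The lower bound also applies when accuracy is imposed by a spectral tolerance on each group. In these instances every column has norm $\sqrt w=\|A_i\|_2$. If $\sigma_{r_C+1}(M_C)\le\theta\|A_i\|_2$ for every group, then every residual column has norm at most $\theta\sqrt w$, and the scheme has relative error at most $\theta$.

The first consequence is that the ratio $1+m/n$ of Proposition~\ref{p:upper} has the best possible exponent.

\begin{corollary}[Optimality of Separate Compression]\label{c:ratio}
Assume Almost-ETH, and fix $0<\varepsilon<1$ and $0\le\theta<1$. No polynomial-time algorithm returns, on every input with $m/n$ sufficiently large, a scheme of relative error at most $\theta$ and memory at most $(m/n)^{1-\varepsilon}\OPT_0$. In particular, $\OPT_\theta$ cannot be approximated within the factor $(m/n)^{1-\varepsilon}$.
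\end{corollary}

\begin{proof}
Run such an algorithm on the instances of Theorem~\ref{t:main} with $\varepsilon/3$ in place of $\varepsilon$. Its memory is at most $kmn(m/n)^{-2\varepsilon/3}$ in the first case and at least $kmn(m/n)^{-\varepsilon/3}$ in the second, so it distinguishes them. The last assertion follows because $\OPT_\theta\le\OPT_0$.
\end{proof}

If large integer entries are allowed, the second case can be made to admit no lossless saving at all.

\begin{corollary}[General Position versus Low-Rank Groups]\label{c:general}
Assume Almost-ETH, and fix $0<\varepsilon<1/2$. No polynomial-time algorithm, given $A_1,\dots,A_k\in\mathbb Z^{m\times1}$, distinguishes the following cases:
\begin{itemize}
\item the vectors can be partitioned into at most $k/m^{1-\varepsilon}$ groups of rank at most $m^\varepsilon$, so that $\OPT_0\le2km^{2\varepsilon}$;
\item every concatenation $M_C$ has full rank $\min(m,|C|)$, so that $\OPT_0>km$.
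\end{itemize}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{l:matrix} with $\delta=\varepsilon/2$. Put $m=R$ and $A_i=TZ_i$, with $T$ from Proposition~\ref{p:rank}. The entries have $u^{O(1)}$ bits, so the reduction still takes time $2^{O(\nu^{1-\gamma})}$.

If $\Phi$ is satisfiable, there are at most $k/u^{1-\delta}\le k/m^{1-\varepsilon}$ groups, each of rank at most $u^\delta\le m^{2\delta}=m^\varepsilon$. Their memory is at most $m^\varepsilon(km^\varepsilon+k)$.

If $\Phi$ is far, any set of at most $R$ columns of $Z$ is linearly independent. Indeed, in a minimal dependent set every nonzero row contains at least two ones. At least half of the ones would then have to be deleted in Lemma~\ref{l:matrix}(b), whereas $\delta<1/2$. By Proposition~\ref{p:rank}, any set of at most $m$ of the $A_i$ is independent. A lossless group $C$ thus costs at least $\min(m,|C|)(m+|C|)>m|C|$.
\end{proof}

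\section{Conclusion}

Under Almost-ETH, we determined the exponent of $m/n$ in the best polynomial-time approximation ratio for grouping matrices before a truncated SVD.
\begin{itemize}
\item Section~\ref{sec:gap} gave a deterministic reduction to zero--one matrices. Either their columns split into large groups supported on very few rows, or all sets of up to $u^{1-\delta}$ columns have almost disjoint supports, where $u$ is the number of rows.
\item Section~\ref{sec:main} converted this into the memory gap $(m/n)^{1-\varepsilon}$. The gap matches the ratio of separate compression and persists at every fixed relative error below one.
\end{itemize}

An efficient grouping rule with a substantially better guarantee must therefore restrict the data, for instance to blocks near a common matrix as in \cite{Shamrai2025}, or restrict the number of blocks. Two questions are not settled here. The first is whether the theorem follows from $\mathrm P\ne\mathrm{NP}$ alone. The second is the best ratio as a function of $k$: Proposition~\ref{p:upper} gives $1+\sqrt k$, while our hard instances use quasi-polynomially many blocks in $m$.

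\begin{thebibliography}{10}

\bibitem{CDM2017}
Eden Chlamt\'a\v{c}, Michael Dinitz, and Yury Makarychev.
\newblock Minimizing the union: Tight approximations for small set bipartite vertex expansion.
\newblock In {\em Proc.\ SODA}, 2017. arXiv:1611.07866.

\bibitem{Dinur2007}
Irit Dinur.
\newblock The {PCP} theorem by gap amplification.
\newblock {\em Journal of the ACM}, 54(3), 2007.

\bibitem{EckartYoung1936}
Carl Eckart and Gale Young.
\newblock The approximation of one matrix by another of lower rank.
\newblock {\em Psychometrika}, 1(3):211--218, 1936.

\bibitem{FeigeKilian1998}
Uriel Feige and Joe Kilian.
\newblock Zero knowledge and the chromatic number.
\newblock {\em Journal of Computer and System Sciences}, 57(2):187--199, 1998.

\bibitem{GabizonRaz2008}
Ariel Gabizon and Ran Raz.
\newblock Deterministic extractors for affine sources over large fields.
\newblock {\em Combinatorica}, 28(4):415--440, 2008.

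\bibitem{Gao2025}
Chao Gao, Liren Shan, Vaidehi Srinivas, and Aravindan Vijayaraghavan.
\newblock Learning confidence ellipsoids and applications to robust subspace recovery.
\newblock arXiv:2512.16875, 2025.

\bibitem{GuruswamiRudra2008}
Venkatesan Guruswami and Atri Rudra.
\newblock Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy.
\newblock {\em IEEE Transactions on Information Theory}, 54(1):135--150, 2008.

\bibitem{GUV2009}
Venkatesan Guruswami, Christopher Umans, and Salil Vadhan.
\newblock Unbalanced expanders and randomness extractors from {P}arvaresh--{V}ardy codes.
\newblock {\em Journal of the ACM}, 56(4), 2009.

\bibitem{HardtMoitra2013}
Moritz Hardt and Ankur Moitra.
\newblock Algorithms and hardness for robust subspace recovery.
\newblock In {\em Proc.\ COLT}, 2013. arXiv:1211.1041.

\bibitem{IPZ2001}
Russell Impagliazzo, Ramamohan Paturi, and Francis Zane.
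\newblock Which problems have strongly exponential complexity?
\newblock {\em Journal of Computer and System Sciences}, 63(4):512--530, 2001.

\bibitem{ISW2003}
Yuval Ishai, Amit Sahai, and David Wagner.
\newblock Private circuits: Securing hardware against probing attacks.
\newblock In {\em Proc.\ CRYPTO}, 2003.

\bibitem{Katende2026}
Ronald Katende.
\newblock What must survive? {E}xact task-information--state frontiers under partial task revelation.
\newblock arXiv:2609.21523, 2026.

\bibitem{KhotSaket2016}
Subhash Khot and Rishi Saket.
\newblock Hardness of bipartite expansion.
\newblock In {\em Proc.\ ESA}, 2016.

\bibitem{Manurangsi2026}
Pasin Manurangsi.
\newblock Almost-polynomial ratio {A}lmost-{ETH}-hardness of approximating densest $k$-subgraph.
\newblock arXiv:1611.05991, version of October 28, 2026.

\bibitem{Nuca2026}
Roberto Nuca, Matteo Parsani, and Lisandro Dalcin.
\newblock Adaptive local proper orthogonal decomposition via graph partitioning and provable error-bounded lossy compression for parametric series in finite-dimensional function spaces.
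\newblock arXiv:2610.31375, 2026.

\bibitem{RazSafra1997}
Ran Raz and Shmuel Safra.
\newblock A sub-constant error-probability low-degree test, and a sub-constant error-probability {PCP} characterization of {NP}.
\newblock In {\em Proc.\ STOC}, 1997.

\bibitem{Shamrai2025}
Maksym Shamrai.
\newblock Perturbation analysis of singular values in concatenated matrices.
\newblock arXiv:2505.01427, 2025.

\bibitem{Shamrai2026}
Maksym Shamrai.
\newblock Concatenated matrix {SVD}: Compression bounds, incremental approximation, and error-constrained clustering.
\newblock arXiv:2601.11626, 2026.

\bibitem{TZS2006}
Amnon Ta-Shma, David Zuckerman, and Shmuel Safra.
\newblock Extractors from {R}eed--{M}uller codes.
\newblock {\em Journal of Computer and System Sciences}, 72(5):786--812, 2006.

\end{thebibliography}
\end{document}
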